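# EXACT DESCENT AND CONVERGENCE REGIONS FOR THE THREE-PARAMETER FAMILY OF NONLINEAR CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-parameter family of Dai and Yuan under the strong Wolfe line search with curvature constant $\sigma<1$. The method is restarted when Powell's test with threshold $\xi\in(0,\infty]$ fails, or when the new direction is not downhill. For fixed parameters $(\lambda,\mu,\omega)$, we prove that $\liminf\|g_k\|=0$ holds for all functions with a bounded level set and a Lipschitz gradient, and for all admissible stepsizes, if and only if $\xi<1$, or $\lambda\xi\le1$ and $(1+\sigma)\lambda>\sigma\omega$, or $\lambda=\omega=0$. Every other case is refuted by an example in two variables. We also find the exact condition under which a fixed member produces only descent directions. In the same setting, convergence holds for all sequences of parameters if and only if $\xi<1$. For $\xi=1$ we determine, apart from the endpoint, which lower bounds on $\lambda_k$ guarantee convergence.

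## 1. INTRODUCTION

We are concerned with the problem

$$(1.1)\qquad \min_{x\in\mathbb R^n} f(x),$$

in which $f$ is continuously differentiable. With $g_k=\nabla f(x_k)$, a conjugate gradient method computes

$$(1.2)\qquad x_{k+1}=x_k+\alpha_kd_k,$$

$$(1.3)\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).$$

Throughout, the stepsize $\alpha_k>0$ is any number that meets the strong Wolfe conditions

$$(1.4)\qquad f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,$$

$$(1.5)\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,$$

with constants $0<\delta<\sigma<1$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Dai and Yuan [7], extending a family of Nazareth [15], introduced the formula

$$(1.6)\qquad \beta_k=\frac{(1-\lambda_k)\|g_k\|^2+\lambda_kg_k^Ty_{k-1}}{\nu_k\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}-\omega_kd_{k-1}^Tg_{k-1}},\qquad \nu_k=1-\mu_k-\omega_k,$$

where $\lambda_k\in[0,1]$ and $\mu_k,\omega_k,\nu_k\ge0$. The parameters range over a prism. Its vertices are the Fletcher–Reeves (FR), Dai–Yuan (DY), conjugate descent (CD), Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey (LS) methods. Formula (1.6) is used as long as Powell's test [16],

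$$(1.7)\qquad |g_k^Tg_{k-1}|\le\xi\|g_k\|^2,$$

is passed. Otherwise the method is restarted with $\beta_k=0$. Theorem 3.1 of [7] states that all directions are downhill if

$$(1.8)\qquad (1+\xi)\sigma\le\tfrac12 .$$

To reach the conclusion

$$(1.9)\qquad \liminf_{k\to\infty}\|g_k\|=0,$$

further hypotheses are made in [7]. Its Theorems 4.3 and 4.4 impose inequalities that involve the iterates at every iteration. Its Theorem 4.6 restarts whenever $g_k^Tg_{k-1}>\|g_k\|^2$ and requires

$$(1.10)\qquad \lambda_k\ge1-c_1\|s_{k-1}\|.$$

These theorems leave open whether a method with fixed parameters inside the prism converges.

More is known on the boundary of the prism; see the survey [12]. The FR method converges for $\sigma\le1/2$ [1, 3, 14], and for any $\sigma<1$ if its directions are downhill [2]. The DY method was analyzed in [6], and the edge joining it to FR in [8, 9]. Without restarts, the PRP and HS methods may fail [17], and so may the CD method [4]. Diao [10] recently gave an example for HS, with unbounded iterates, for arbitrary Wolfe constants. Gilbert and Nocedal [11] proved convergence of the PRP and HS methods truncated at zero under a sufficient descent condition, which Dai et al. [2] weakened to descent for PRP. Convergence for Beale's method with Powell's test was studied in [5].

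In this paper we decide the question for every fixed point $(\lambda,\mu,\omega)$ of the prism, every $\xi\in(0,\infty]$ and all Wolfe constants. To cover parameters that violate (1.8), we also restart when the new direction is not downhill. Under (1.8) this never happens, and the method is exactly that of [7]. Our main result, Theorem 4.5, says that (1.9) is guaranteed for functions with a bounded level set and a Lipschitz gradient if and only if

$$(1.11)\qquad \xi<1,\qquad\text{or}\qquad \lambda\xi\le1\ \text{ and }\ (1+\sigma)\lambda>\sigma\omega,\qquad\text{or}\qquad\lambda=\omega=0 .$$

Here and below, $\lambda\xi=0$ when $\lambda=0$, even if $\xi=\infty$. Sufficiency of the third alternative is essentially known, and sufficiency of the first is a short consequence of ideas in [5, 11]. The main contributions are the second alternative and the proof that the list is complete.

Section 2 sets up the method and two tools. Section 3 replaces (1.8) by a necessary and sufficient condition for fixed parameters. Section 4 contains the convergence theorems. They allow variable parameters and replace (1.10) by a constant lower bound on $\lambda_k$, with the best threshold. The counterexamples are in Section 5, and Section 6 closes with a discussion.

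## 2. THE THREE-PARAMETER FAMILY WITH RESTARTS

The method to be analyzed is the following.

**Method 2.1.** Use (1.2)–(1.5). For $k\ge2$, take $\beta_k$ from (1.6) if (1.7) holds and the resulting direction satisfies $g_k^Td_k<0$. Otherwise take $\beta_k=0$.

We refer to the second requirement as the *descent safeguard*. The value $\xi=\infty$ switches Powell's test off. We assume that $g_k\neq0$ for all $k$, since the method stops at a stationary point. Put

$$r_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad t_k=-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \theta_k=1-\lambda_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2},$$

$$u_k=\frac{d_k}{\|d_k\|},\qquad w_k=-g_k^Tu_k,\qquad p_k=\frac{\|g_k\|^2}{\|d_k\|}.$$

Descent means $r_k>0$, condition (1.5) means $|t_{k+1}|\le\sigma$, and $w_k=r_kp_k$. The denominator of (1.6) equals $q_k\|g_{k-1}\|^2$, where

$$(2.1)\qquad q_k=\nu_k+(1-\nu_k+\mu_kt_k)r_{k-1}>0 .$$

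Hence, whenever (1.6) is used,

$$(2.2)\qquad \beta_k=\frac{\theta_k}{q_k}\,\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad r_k=1-\frac{\theta_k}{q_k}\,t_kr_{k-1}.$$

The directions depend on the gradients alone. To build an example, we may therefore choose first the gradients, then the stepsizes, and last the function. All our examples lie in $\mathbb R^2$ and begin with

$$(2.3)\qquad g_1^Tg_2=0,\qquad\|g_1\|=1/T,\qquad\|g_2\|=1,$$

where $T$ is large. For every choice of parameters, (1.7) then holds at $k=2$, and

$$t_2=0,\qquad r_2=1,\qquad d_2=-g_2+Tu_1 .$$

The function is supplied by the next lemma. Adding corrections with disjoint supports is a standard device, used for instance in [13].

**Lemma 2.2.** *Let $\phi\in C^\infty(\mathbb R^2)$ equal $\|x\|^2$ outside a bounded set. Let $\{x_k\}$ be a bounded sequence, and let $\varrho_k\in(0,1]$ satisfy $\|x_j-x_k\|\ge3\varrho_k$ for all $j\ne k$. Given numbers $f_k$ and vectors $g_k$, suppose that*

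$$E_k=\varrho_k^{-2}|f_k-\phi(x_k)|+\varrho_k^{-1}\|g_k-\nabla\phi(x_k)\|$$

*is bounded. Then there is a function $f$ with bounded level sets and a Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. If the sequence is finite, or if $E_k\varrho_k^{-m}\to0$ for every $m$, then $f\in C^\infty$.*

*Proof.* Let $\zeta$ be smooth, equal to $1$ near the origin and zero outside the unit disc. Set

$$f(x)=\phi(x)+\sum_k\zeta\Big(\frac{x-x_k}{\varrho_k}\Big)\Big[f_k-\phi(x_k)+(g_k-\nabla\phi(x_k))^T(x-x_k)\Big].$$

The supports are disjoint and lie in a bounded set, so $\varrho_k\to0$ if the sequence is infinite. The derivatives of order $m$ of the $k$th term are bounded by $C_mE_k\varrho_k^{2-m}$. Thus the series and its gradient converge uniformly, and the Hessians of the partial sums are uniformly bounded. Under the last hypothesis, the derivatives of every order converge uniformly. ∎

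## 3. POWELL'S TEST AND THE EXACT DESCENT REGION

In this section the parameters are fixed, and $\nu=1-\mu-\omega$. Define

$$\Theta=1+\lambda\xi,\qquad B=\Theta-\mu .$$

**Theorem 3.1.** *Consider Method 2.1 with fixed parameters. If $\Theta<\infty$ and*

$$(3.1)\qquad \sigma B<1,\qquad \nu\Theta\le2B(1-\sigma B),$$

*then the descent safeguard is never used. Otherwise it is used in some run on a function $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a Lipschitz gradient.*

*Proof.* If $B=0$, the method is DY. Then (3.1) holds and $r_k=1/(1+t_k)>0$ whenever (1.6) is used. So let $B>0$, and suppose first that $\Theta<\infty$. Put

$$z_k=\frac{r_k}{\nu+(1-\nu)r_k},\qquad v_k=\sigma Bz_k .$$

Note that $\mu z_k\le1$ when $r_k>0$. By (2.2),

$$(3.2)\qquad r_k=1-\frac{\theta_kt_kz_{k-1}}{1+\mu t_kz_{k-1}}=\frac{1-(\theta_k-\mu)t_kz_{k-1}}{1+\mu t_kz_{k-1}} .$$

The test (1.7) gives $2-\Theta\le\theta_k\le\Theta$. Hence $|\theta_k|\le\Theta$ and $|\theta_k-\mu|\le B$. The second expression in (3.2) shows that $r_k>0$ if $v_{k-1}<1$. The first shows that

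$$r_k\le1+\frac{\Theta\sigma z_{k-1}}{1-\mu\sigma z_{k-1}} .$$

Since $z_k$ is a nondecreasing function of $r_k>0$, this yields

$$(3.3)\qquad v_k\le F(v_{k-1}),\qquad F(v)=\sigma B\,\frac{1+v}{1+(1-\nu\Theta/B)v},$$

with equality if $\theta_k=\Theta$ and $t_k=-\sigma$. We have $0\le\nu\Theta\le B$. So $F$ is concave on $[0,\infty)$, strictly increasing if $\nu>0$, and constant if $\nu=0$. The inequalities (3.1) say that $F(0)<1$ and $F(1)\le1$, and they imply that $F$ maps $[0,1)$ into itself. At $k=1$ and at every restart, $v_k=\sigma B<1$. The first assertion follows by induction.

For the converse we may assume $\xi<\infty$. Indeed, if $\xi=\infty$, replace it by $1$ when $\lambda=0$, and by a finite number with $\sigma B\ge1$ when $\lambda>0$. A run that passes the smaller test also passes the original one.

Since (3.1) fails, either $F(0)\ge1$, or $F(1)>1$ and hence $F(v)>v$ on $[0,1]$. In both cases the sequence $v_2=\sigma B$, $v_k=F(v_{k-1})$ reaches $v_{N-1}\ge1$ for some $N\ge3$. Prescribe

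$$\theta_k=\Theta\quad(3\le k\le N),\qquad t_k=-\sigma\quad(3\le k<N),\qquad t_N=\sigma .$$

Then (3.2) gives $r_k>0$ for $k<N$ and $r_N\le0$.

It remains to realize these values. Start from (2.3). The vector $g_k$ is to lie on the circle $\{g: g^Tg_{k-1}=-\xi\|g\|^2\}$ and on the line $\{g:g^Tu_{k-1}=t_kw_{k-1}\}$. Suppose that, as $T\to\infty$, $\|g_{k-1}\|$ has a positive limit and $\|d_{k-1}\|\to\infty$. This is true for $k=3$. Then $w_{k-1}\to0$, so the line approaches the diameter of the circle through $0$ and $-g_{k-1}/\xi$. For large $T$ there is an intersection point $g_k=-g_{k-1}/\xi+o(1)$. By (2.2), $\beta_k$ has a positive limit, so the supposition holds for the next index.

Finally, choose stepsizes that make $x_1,\dots,x_N$ distinct, put $f_1=0$ and $f_{k+1}=f_k+g_k^Ts_k$, and apply Lemma 2.2. ∎

For PRP, condition (3.1) is exactly (1.8). Thus (1.8) is the best condition valid for the whole family, although individual members need less. On the edge $\lambda=\omega=0$, condition (3.1) becomes the bound $2\sigma\nu\le1$ of [9]. For HS it becomes the bound $\xi\sigma<1$, whose sufficiency was noted in [7].

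## 4. CONVERGENCE PROPERTIES

Our hypotheses on the objective are as follows.

**Assumption 4.1.** (i) $f\in C^1(\mathbb R^n)$, and $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded.

(ii) $\nabla f$ is Lipschitz continuous in a neighborhood of $\mathcal L$.

A method is called *globally convergent* if (1.9) holds for every $n$, every $f$ and $x_1$ satisfying Assumption 4.1, and every choice of stepsizes satisfying (1.4)–(1.5).

We first describe a run that fails. The lemma combines arguments of Wolfe [18], Zoutendijk [19], Gilbert and Nocedal [11] and Dai et al. [2].

**Lemma 4.2.** *Let Assumption 4.1(i) hold. Consider (1.2)–(1.5) with $g_k^Td_k<0$ and $\beta_k\ge0$ for all $k$, and suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Put $\chi_k=\beta_k\|d_{k-1}\|/\|d_k\|$. Then*

$$w_k\to0,\qquad p_k\to0,\qquad\chi_k\to1,$$

*and for all large $k$ we have $\beta_k>0$ and*

$$(4.1)\qquad w_k=p_k-\chi_kt_kw_{k-1},$$

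$$(4.2)\qquad p_k\le w_k+w_{k-1},\qquad\|u_k-u_{k-1}\|\le2p_k/\gamma .$$

*If Assumption 4.1(ii) also holds, then $\sum w_k^2<\infty$.*

*Proof.* Condition (1.4) gives $\sum w_k\|s_k\|<\infty$, and (1.5) gives $(1-\sigma)w_k\le\|y_k\|$. If $w_k$ stayed away from zero on a subsequence, then $s_k\to0$ on it. By uniform continuity of $\nabla f$ on $\mathcal L$, also $y_k\to0$ on it, a contradiction. So $w_k\to0$. Under (ii), $w_k=O(\|s_k\|)$, and therefore $\sum w_k^2<\infty$.

By (1.3),

$$(4.3)\qquad u_k=-g_k/\|d_k\|+\chi_ku_{k-1}.$$

Multiplying by $-g_k^T$ gives (4.1). Since $\|g_k\|/\|d_k\|\le p_k/\gamma$, we also get $|\chi_k-1|\le p_k/\gamma$ and the second inequality of (4.2). Now (4.1) yields

$$p_k\le w_k+\sigma(1+p_k/\gamma)w_{k-1}.$$

Hence $p_k\to0$ and $\chi_k\to1$. For large $k$ we thus have $\beta_k>0$ and $\sigma\chi_k\le1$, and the first inequality of (4.2) follows from (4.1). ∎

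Given $\eta>0$, call the step $s_k$ *short* if $\|s_k\|\le\eta$, and *long* otherwise. Gilbert and Nocedal [11] observed that slowly turning directions and many long steps are incompatible with a bounded level set. Their argument uses a bound on $\beta_k$ at all steps and needs $\beta_k$ to be small after a short step. The next lemma needs neither.

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, there are no constants $\eta,c>0$ and sequence $W_k\to0$ such that, for all large $k$ with $s_{k-1}$ short,*

$$(4.4)\qquad W_k\ge W_{k-1}+cw_{k-1},$$

$$(4.5)\qquad W_{k-1}<0\ \Longrightarrow\ p_k\ge p_{k-1}.$$

*Proof.* Suppose that they exist. If only finitely many steps are long, then $W_k$ eventually increases strictly to zero, and so is negative. By (4.5), the positive sequence $p_k$ is eventually nondecreasing. This contradicts $p_k\to0$.

Otherwise, let $k_1<k_2<\cdots$ be the indices of the long steps. By (4.4), for large $i$,

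$$c\sum_{k_i<k<k_{i+1}}w_k\le W_{k_{i+1}}-W_{k_i+1}\to0 .$$

Fix an integer $M>2\operatorname{diam}(\mathcal L)/\eta$. Since $w_k\to0$, the sum of $w_k$ over $k_i\le k\le k_{i+M}$ tends to zero as $i\to\infty$. By (4.2), for large $i$ we have $u_k^Tu_{k_i}\ge1/2$ throughout this range. Consequently

$$u_{k_i}^T(x_{k_{i+M}+1}-x_{k_i})\ge M\eta/2>\operatorname{diam}(\mathcal L),$$

which is impossible. ∎

Define $\ell_*=\ell_*(\sigma)$ by requiring $\vartheta=1-\ell_*$ to be the positive root of

$$(4.6)\qquad (1+\sigma^2)\vartheta^2=(1-\sigma)(1-\sigma\vartheta).$$

At $\vartheta=1/(1+\sigma)$ the left side is the larger, so $\sigma/(1+\sigma)<\ell_*<1$. For example, $\ell_*(0.1)\approx0.0995$.

We can now treat variable parameters. No Lipschitz condition is needed.

**Theorem 4.4.** *Let Assumption 4.1(i) hold. Consider (1.2)–(1.5) with $g_k^Td_k<0$ and $\beta_k\ge0$ for all $k$. Then (1.9) holds in each of the following cases.*

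*(a) There is $\xi<1$ such that $g_k^Tg_{k-1}\le\xi\|g_k\|^2$ whenever $\beta_k\ne0$.*

*(b) Every nonzero $\beta_k$ is given by (1.6) with $\mu_k\equiv\mu$ and $\omega_k\equiv\omega$, and there are $\eta>0$ and $\ell\in(\sigma\omega/(1+\sigma),1]$ such that*

$$(4.7)\qquad \lambda_k\ge\ell\quad\text{whenever}\quad\|s_{k-1}\|\le\eta .$$

*(c) Every nonzero $\beta_k$ is given by (1.6), with arbitrary admissible $\mu_k$ and $\omega_k$, and (4.7) holds for some $\eta>0$ and $\ell\in(\ell_*,1]$.*

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, so that Lemma 4.2 applies. In each case we contradict Lemma 4.3.

In case (a), for large $k$,

$$\|y_{k-1}\|\ge g_k^Ty_{k-1}/\|g_k\|\ge(1-\xi)\gamma .$$

By uniform continuity, only finitely many steps are short if $\eta$ is small enough. Then (4.4) and (4.5) hold vacuously with $W_k=0$.

In cases (b) and (c), (2.2) gives, for large $k$,

$$(4.8)\qquad \theta_kp_k=\chi_k\big[\nu_kp_{k-1}+(1-\nu_k+\mu_kt_k)w_{k-1}\big].$$

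If $s_{k-1}$ is short, then

$$\theta_k=1-\lambda_k+\lambda_k\frac{g_k^Ty_{k-1}}{\|g_k\|^2}\le1-\ell+\frac{\|y_{k-1}\|}{\gamma}.$$

Fix any $\vartheta>1-\ell$. After decreasing $\eta$, we have $\theta_k\le\vartheta\chi_k$ for all large $k$ with $s_{k-1}$ short. For such $k$,

$$(4.9)\qquad \vartheta p_k\ge\nu_kp_{k-1}+(1-\nu_k+\mu_kt_k)w_{k-1}.$$

Only such $k$ are considered in the rest of the proof.

In case (b), take $\vartheta=1-m$ with $\sigma\omega/(1+\sigma)<m<\ell$. Then $\sigma|\omega-m|<m$. Define

$$W_k=\nu p_k+(1-\nu-m)w_k .$$

By (4.1) and (4.9),

$$\begin{aligned}W_k&=(1-m)p_k-(1-\nu-m)\chi_kt_kw_{k-1}\\&\ge W_{k-1}+mw_{k-1}+\big[\mu-(1-\nu-m)\chi_k\big]t_kw_{k-1}.\end{aligned}$$

The bracket tends to $m-\omega$, so (4.4) holds for any positive $c<m-\sigma|\omega-m|$. If $W_{k-1}<0$, then $\mu\le1-\nu<m$ and $p_{k-1}<w_{k-1}$. In that event (4.9) gives

$$(1-m)p_k\ge(1+\mu t_k)p_{k-1}\ge(1-m)p_{k-1},$$

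which is (4.5).

In case (c), take $1-\ell<\vartheta<1-\ell_*$ and put $K=1/\vartheta$. By (4.6), there is $\tau\in(\sigma,1)$ such that

$$(4.10)\qquad K>1+\tau,\qquad(1-\sigma)K(K-\tau)>1+\tau^2 .$$

Define

$$W_k=\min\{w_k,\ Kp_k-\tau w_k\}.$$

By (4.1), the two entries are $p_k-\chi_kt_kw_{k-1}$ and $(K-\tau)p_k+\tau\chi_kt_kw_{k-1}$. Both are at least $p_k-(\sigma+o(1))w_{k-1}$. The right side of (4.9) is a convex combination of $p_{k-1}$, $w_{k-1}$ and $(1+t_k)w_{k-1}$. So one of three possibilities occurs.

1. $p_k\ge Kp_{k-1}$. Then $W_k\ge W_{k-1}+(\tau-\sigma-o(1))w_{k-1}$.

2. $p_k\ge Kw_{k-1}$. Then $W_k\ge(K-\sigma-o(1))w_{k-1}$.

3. $t_k<0$ and $p_k\ge K(1+t_k)w_{k-1}$. Then
$$w_k\ge\big[1+(K-1)(1-\sigma)-o(1)\big]w_{k-1},$$
$$Kp_k-\tau w_k\ge\big[(1-\sigma)K(K-\tau)-\tau^2\big]w_{k-1}.$$

By (4.10) and $W_{k-1}\le w_{k-1}$, each possibility gives (4.4) with a fixed $c>0$. Finally, $W_{k-1}<0$ implies $w_{k-1}>Kp_{k-1}$. Then (4.9) and (4.10) give

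$$p_k\ge\min\{K,(1-\sigma)K^2\}\,p_{k-1}\ge p_{k-1},$$

which is (4.5). ∎

Part (c) contains Theorem 4.6 of [7], since (1.10) implies (4.7) for every $\ell<1$. We now come to the main result.

**Theorem 4.5.** *Let $0<\delta<\sigma<1$ and $\xi\in(0,\infty]$. Method 2.1 with fixed parameters $(\lambda,\mu,\omega)$ is globally convergent if and only if at least one of the following holds:*

*(a) $\xi<1$;*

*(b) $\lambda\xi\le1$ and $(1+\sigma)\lambda>\sigma\omega$;*

*(c) $\lambda=\omega=0$.*

*In cases (a) and (b), Assumption 4.1(ii) is not needed. If none of the three holds, there is a function on $\mathbb R^2$ with bounded level sets and a Lipschitz gradient, and a run on it that never restarts and has $\inf_k\|g_k\|>0$. The function can be taken in $C^\infty$, except possibly when $\lambda\xi\le1$ and $(1+\sigma)\lambda=\sigma\omega$.*

*Proof.* In all three cases $\lambda\xi\le1$, so $\beta_k\ge0$ by (1.7) and (2.2). Cases (a) and (b) follow from the corresponding parts of Theorem 4.4.

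In case (c), suppose that $\|g_k\|\ge\gamma>0$, and put $V_k=\nu p_k+\mu w_k$. This is a normalization of the quantity used for this edge in [8]. Since $\theta_k=1$, relations (4.1) and (4.8) give $V_k=\chi_kV_{k-1}$ for large $k$. By (4.3),

$$\chi_k^2=\big\|u_k+g_k/\|d_k\|\big\|^2\ge1-2w_kp_k/\gamma^2 .$$

Lemma 4.2 shows that $\sum w_kp_k<\infty$. Hence $V_k$ is bounded away from zero, contradicting $p_k,w_k\to0$.

If (a), (b) and (c) all fail, then $\xi\ge1$ and at least one of the following holds:

$$\lambda\xi>1,\qquad(1+\sigma)\lambda<\sigma\omega,\qquad(1+\sigma)\lambda=\sigma\omega>0 .$$

These cases are settled by Examples 5.2, 5.3 and 5.5, respectively. ∎

For the six classical methods, Theorems 3.1 and 4.5 read as follows.

| Method | $(\lambda,\mu,\omega)$ | Safeguard never needed | Globally convergent |
|---|---|---|---|
| FR | $(0,0,0)$ | iff $\sigma\le1/2$ | always |
| DY | $(0,1,0)$ | always | always |
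| CD | $(0,0,1)$ | always | iff $\xi<1$ |
| PRP | $(1,0,0)$ | iff $(1+\xi)\sigma\le1/2$ | iff $\xi\le1$ |
| HS | $(1,1,0)$ | iff $\xi\sigma<1$ | iff $\xi\le1$ |
| LS | $(1,0,1)$ | iff $(1+\xi)\sigma<1$ | iff $\xi\le1$ |

**Corollary 4.6.** *Let $0<\delta<\sigma<1$.*

*(i) Method 2.1 is globally convergent for all sequences $(\lambda_k,\mu_k,\omega_k)$ if and only if $\xi<1$.*

*(ii) Let $\xi=1$. Method 2.1 is globally convergent for all sequences with $\lambda_k\ge\ell$ if $\ell>\ell_*$, but not if $\ell<\ell_*$.*

*(iii) With $\xi=\infty$ and fixed parameters, Method 2.1 is globally convergent if and only if $\lambda=\omega=0$.*

*(iv) With $\xi=\infty$, fixed parameters, and (1.6) replaced by its positive part, the method is globally convergent if and only if $(1+\sigma)\lambda>\sigma\omega$ or $\lambda=\omega=0$.*

*Proof.* For $\xi\le1$ we have $\beta_k\ge0$. So (i) follows from Theorem 4.4(a) and the CD case of Theorem 4.5, and (ii) follows from Theorem 4.4(c) and Example 5.4. Part (iii) is a case of Theorem 4.5. In (iv), sufficiency follows from Theorems 4.4(b) and 4.5(c). Necessity holds because every $\beta_k$ in Examples 5.3 and 5.5 is positive. ∎

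## 5. NONCONVERGENCE EXAMPLES

As in the examples of Powell [17] and of Dai and Yuan [4], we make $\|d_k\|$ grow while $\|g_k\|$ stays away from zero. The first lemma turns a periodic pattern of scalars into a smooth example. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

**Lemma 5.1.** *Let the admissible parameters $(\lambda_k,\mu_k,\omega_k)$ and the numbers $a_k\neq0$ and $t_k\in[-\sigma,\sigma]$ have period $P$ for $k\ge2$. Assume that $a_2=1$, $t_2=0$ and $|a_{k-1}/a_k|\le\xi$. Put $\bar r_2=1$ and, for $k\ge3$,*

$$(5.1)\qquad b_k=\frac{1-\lambda_ka_{k-1}/a_k}{\nu_k+(1-\nu_k+\mu_kt_k)\bar r_{k-1}},\qquad\bar r_k=1-b_kt_k\bar r_{k-1}.$$

*Suppose that all $\bar r_k>0$, that $|b_3\cdots b_{P+2}|>1$, and that either*

*(I) all $a_k=1$ and all $b_k>0$, or*

*(II) exactly one of $b_3,\dots,b_{P+2}$ is negative.*

*Then there is $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a Lipschitz gradient, and a run of Method 2.1 with these parameters, that never restarts and has $\|g_k\|=|a_k|$ for $k\ge2$. For $k\ge3$, $\beta_k$ has the sign of $b_k$.*

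*Proof.* We first construct the gradients. Start from (2.3). Let $n_1=g_2$, and let $n_k$ be the unit normal to $d_k$ with $n_k^Tn_{k-1}>0$. For $k\ge3$, set

$$g_k=t_kw_{k-1}u_{k-1}+\operatorname{sgn}(a_k)\,(a_k^2-t_k^2w_{k-1}^2)^{1/2}\,n_{k-1}.$$

This realizes $t_k$ and gives $\|g_k\|=|a_k|$. Condition (1.7) follows from the Cauchy–Schwarz inequality.

Consider a period beginning at $k_0\equiv2\pmod P$. There $t_{k_0}=0$ and $r_{k_0}=1$. Put $D=\|d_{k_0}\|$. By (1.3), $|u_k^Tn_{k-1}|\le\|g_k\|/\|d_k\|$. If $D$ is large, induction over the $P$ iterations of the period, using (2.2), shows that the construction is well defined and that

$$\|d_k\|\asymp D,\qquad n_k=n_{k-1}+O(1/D),\qquad g_k=a_kn_{k-1}+O(1/D),$$

$$r_k=\bar r_k+O(1/D),\qquad\beta_k=b_ka_k^2/a_{k-1}^2+O(1/D).$$

The constants depend only on the periodic data. In particular $r_k>0$, and

$$\|d_{k_0+P}\|=\big(|b_3\cdots b_{P+2}|+O(1/D)\big)D .$$

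So for large $T$ the construction continues forever, and $1/\|d_k\|=O(\kappa^k/T)$ for $k\ge2$, with some $\kappa\in(0,1)$ independent of $T$. The normals therefore converge. In suitable orthonormal coordinates,

$$u_k=\varsigma_ke_1+O(\kappa^k/T),\qquad g_k=a_ke_2+O(\kappa^k)\quad(k\ge2),\qquad w_k=O(\kappa^k),$$

where $\varsigma_1=\varsigma_2=1$ and $\varsigma_k=\operatorname{sgn}(b_k)\varsigma_{k-1}$. Fix $T$ so large that $\varsigma_ku_k^Te_1\ge1/2$ for all $k$.

Next we place the iterates. In case (I), let $N_k=0$ for $k\ge2$. In case (II), the sign $\varsigma_k$ changes every $P$ iterations. Let $N_k$, for $k\ge2$, run periodically through the $2P$ distinct integers

$$0,2,4,\dots,2P,\ 2P-1,2P-3,\dots,3,$$

with the phase chosen so that $N_{k+1}-N_k$ has the sign $\varsigma_k$. In both cases put $N_1=N_2-1$ and $X_k=N_k-1/(4k)$. Then $X_{k+1}-X_k$ has the sign $\varsigma_k$, and

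$$|X_j-X_k|\ge\frac1{4k(k+1)}\qquad(j\ne k).$$

There are unique positive stepsizes for which $x_k=(X_k,Y_k)$, and the steps are bounded. Since $Y_{k+1}-Y_k=O(\kappa^k)$, a vertical translation makes $Y_k=O(\kappa^k)$. Put

$$f_k=\sum_{j\ge k}w_j\|s_j\|=O(\kappa^k).$$

Then $f_{k+1}=f_k+g_k^Ts_k$, which implies (1.4).

For $j,k\ge2$, the equality $N_j=N_k$ implies $a_j=a_k$. So there is a smooth function $G$ equal to $a_k$ on $[N_k-\frac13,N_k+\frac13]$ for all $k\ge2$. Take $\phi(X,Y)=G(X)Y$ on a disc containing the iterates in its interior, and extend it as Lemma 2.2 requires. Both $f_k-\phi(x_k)$ and $g_k-\nabla\phi(x_k)$ are $O(\kappa^k)$. Lemma 2.2 with $\varrho_k=1/(12k(k+1))$ completes the proof. ∎

**Example 5.2** (fixed parameters, $\lambda\xi>1$). Choose a finite $\rho\in(1/\lambda,\xi]$ and an odd $P\ge3$. Let all $t_k=0$, let $a_3=1/\rho$, and let $a_k=(-1)^{k+1}$ for $4\le k\le P+2$. Then $\bar r_k=1$ and

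$$b_3=1-\lambda\rho<0,\qquad b_4=1+\lambda/\rho,\qquad b_k=1+\lambda\quad(5\le k\le P+2).$$

For large $P$, case (II) of Lemma 5.1 applies. In this example $g_{k+1}^Td_k=0$ for every $k$, so reducing $\sigma$ does not help.

For the examples with $\lambda<\omega$, put

$$\Phi(r)=\nu+(1-\nu-\lambda)r .$$

We have $(1-\lambda)r\le\Phi(r)\le1$ for $0\le r\le1$. Suppose that $q=\nu+(1-\nu+\mu t)r$, $b=\theta/q$ and $r^+=1-btr$. Substituting $\theta=bq$ gives the identity

$$(5.2)\qquad \Phi(r^+)+\theta-(1-\lambda)=b\,\big[\Phi(r)+(\lambda-(\omega-\lambda)t)\,r\big].$$

Also, $r\le q$ if $t\ge0$ and $0<r\le1$. Therefore

$$(5.3)\qquad 0<r\le1,\quad0<\theta\le1,\quad0\le t\le\sigma\quad\Longrightarrow\quad1-\sigma\le r^+\le1 .$$

**Example 5.3** (fixed parameters, $\xi\ge1$ and $(1+\sigma)\lambda<\sigma\omega$). Let all $a_k=1$, and let $t_k=\sigma$ for $3\le k\le P+1$. Then $b_k>0$, and $\bar r_k\in[1-\sigma,1]$ by (5.3). Put $c=\sigma\omega-(1+\sigma)\lambda>0$. For $3\le k\le P+1$, identity (5.2) gives

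$$\Phi(\bar r_k)=b_k\big[\Phi(\bar r_{k-1})-c\,\bar r_{k-1}\big]\le b_k\big(1-c(1-\sigma)\big)\Phi(\bar r_{k-1}).$$

The numbers $\Phi(\bar r_k)$ stay between two positive constants, and $b_{P+2}\ge1-\lambda$. Hence $b_3\cdots b_{P+2}\to\infty$ as $P\to\infty$, and case (I) of Lemma 5.1 applies.

**Example 5.4** ($\xi\ge1$, and $\lambda_k\equiv\lambda$ slightly below $\ell_*$). Put $\theta=1-\lambda$. Let all $a_k=1$ and $\omega_k=0$, and let $P$ be odd. For $3\le k\le P+1$, take $(\mu_k,t_k)=(1,-\sigma)$ if $k$ is odd and $(\mu_k,t_k)=(0,\sigma)$ if $k$ is even. Take $\mu_{P+2}=t_{P+2}=0$, so that $b_{P+2}=\theta$. For $3\le k\le P+1$, (5.1) gives

$$b_k=\frac{\theta}{(1-\sigma)\bar r_{k-1}},\qquad\bar r_k=1+\frac{\theta\sigma}{1-\sigma}\qquad(k\text{ odd}),$$

$$b_k=\theta,\qquad\bar r_k=\hat r:=1-\theta\sigma-\frac{\theta^2\sigma^2}{1-\sigma}\qquad(k\text{ even}).$$

The quantity $(1-\sigma)\hat r-\theta^2$ decreases with $\theta$. By (4.6), it vanishes at $\theta=1-\ell_*$. So $0<(1-\sigma)\hat r<\theta^2$ when $\lambda$ is slightly below $\ell_*$. Each pair $b_kb_{k+1}$ with odd $k$, $5\le k\le P$, then equals $\theta^2/((1-\sigma)\hat r)>1$. Case (I) of Lemma 5.1 applies for large $P$.

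For $\xi=1$, each of the two formulae used here is globally convergent by Theorem 4.5. The failure comes from switching between them.

The boundary case needs a different construction, because short steps no longer make $\|d_k\|$ grow exponentially. We let the iterates follow a figure eight. Short steps turn the direction around a circle at almost no loss in $\|d_k\|$. A single long step to a second circle then increases $\|d_k\|$ by a fixed factor.

**Example 5.5** (fixed parameters, $\xi\ge1$ and $(1+\sigma)\lambda=\sigma\omega>0$). Start from (2.3). All $g_k$ with $k\ge2$ will be unit vectors, so (1.7) holds. Write

$$D_k=\|d_k\|,\qquad H_k=D_k/\Phi(r_k),\qquad\epsilon_k=\arcsin w_k .$$

We shall have $r_k\in[1-\sigma,1]$, whence $H_k\asymp D_k$ and $\epsilon_k\asymp1/D_k$. All implied constants below depend only on $\sigma,\lambda,\mu,\omega$.

*Step 1: two kinds of iteration.* Let $r_{k-1}\in[1-\sigma,1]$, and let $D_{k-1}$ be large. By (1.3),

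$$D_k^2=\beta_k^2D_{k-1}^2+2r_k-1 .$$

In a *turning* iteration, $g_k$ is the unit vector with $t_k=\sigma$ that lies on the same side of $d_{k-1}$ as $g_{k-1}$. Then $\theta_k=1-\lambda+O(D_{k-1}^{-2})\in(0,1]$, so $r_k\in[1-\sigma,1]$ by (5.3). Since $\lambda=(\omega-\lambda)\sigma$, identity (5.2) gives

$$\beta_k=\Phi(r_k)/\Phi(r_{k-1})+O(D_{k-1}^{-2}).$$

Thus

$$(5.4)\qquad H_k/H_{k-1}=1+O(D_{k-1}^{-2}).$$

In a *crossing* iteration, $g_k$ is the unit normal to $d_{k-1}$ on the side opposite to $g_{k-1}$. Then $t_k=0$, $r_k=1$ and $\theta_k=1+\lambda+O(D_{k-1}^{-2})$. Moreover $\Phi(r_{k-1})=q_k-\lambda r_{k-1}\ge(1-\lambda)q_k$. Thus

$$(5.5)\qquad 1+\lambda-O(D_{k-1}^{-2})\le H_k/H_{k-1}=O(1).$$

In both kinds of iteration $\beta_k>0$. So the pairs $(g_k,d_k)$ and $(g_k,d_{k-1})$ have the same orientation.

*Step 2: one stage.* Stage $j=1,2,\dots$ has center $z=(2(-1)^j,0)$ and target radius $R_j^*=1+1/(10j)$. Let $z'=-z$ be the other center. Angles are measured from the direction $z'-z$, counterclockwise for odd $j$ and clockwise for even $j$. Let $e(\psi)$ be the unit vector with angle $\psi$. Every iterate of the stage will have the form

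$$(5.6)\qquad u_k=e(\psi_k+\tfrac\pi2),\qquad g_k=e(\psi_k-\epsilon_k),\qquad x_k=z+R_k\,e(\psi_k-\epsilon_k-\Delta_k),$$

with $\Delta_k\asymp1/D_k$. The search line is then $\{x:e(\psi_k)^T(x-z)=h_k\}$, where $h_k=R_k\cos(\epsilon_k+\Delta_k)$.

Let $A_j$ be the value of $H_k$ at the first iterate of stage $j$. We require that iterate to satisfy

$$(5.7)\qquad \pi/4\le\psi_k\le\pi/2,\qquad R_k=R_j^*+O(1/A_j).$$

For $j=1$, rotate and reflect the data (2.3) so that $\psi_2=\pi/3$, and take $R_2=R_1^*$ and $\Delta_2=1/D_2$. Note that $A_1\ge T$.

The stage ends at the first $k$ for which

$$(5.8)\qquad \psi_k\ge\pi\quad\text{and}\quad h_k':=4\cos\psi_k-h_k\ge R_{j+1}^* .$$

Until then, take

$$x_{k+1}=z+\frac{h_k}{\cos\epsilon_k}\,g_k$$

and make iteration $k+1$ a turning iteration. This point lies on the search line. It is ahead of $x_k$, because $-h_k\tan\epsilon_k>-h_k\tan(\epsilon_k+\Delta_k)$. With $\epsilon'=\arcsin(\sigma w_k)$ we have $g_{k+1}=e(\psi_k+\epsilon')$. Hence (5.6) persists, with

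$$\psi_{k+1}=\psi_k+\epsilon'+\epsilon_{k+1},\qquad\Delta_{k+1}=\epsilon_k+\epsilon',\qquad R_{k+1}/R_k=1+O(D_k^{-2}).$$

In particular $\psi_{k+1}-\psi_k\asymp1/D_k$. Together with (5.4), this gives

$$|\log(H_{k+1}/H_k)|+|\log(R_{k+1}/R_k)|=O\big((\psi_{k+1}-\psi_k)/D_k\big).$$

Sum this estimate as long as $\psi_k\le2\pi$ and $H_k\ge A_j/2$. The sum is $O(1/A_j)$, so for large $A_j$ the second restriction is never reached, and

$$(5.9)\qquad H_k=A_j\big(1+O(1/A_j)\big),\qquad R_k=R_j^*+O(1/A_j).$$

Thus $\psi_k$ advances by amounts $\asymp1/A_j$, and $h_k'$ changes by $O(1/A_j)$ per iteration. Since $h_k'<0$ near $\psi_k=\pi$ and $h_k'>2$ near $\psi_k=2\pi$, condition (5.8) is met before $\psi_k$ reaches $2\pi$. At that index,

$$h_k'=R_{j+1}^*+O(1/A_j),\qquad4\cos\psi_k=R_j^*+R_{j+1}^*+O(1/A_j)\in[1.9,\,2.3].$$

In particular $\psi':=2\pi-\psi_k\in[\pi/4,2\pi/5]$.

*Step 3: passing to the next stage.* Let $e'(\cdot)$ denote unit vectors in the angle convention of stage $j+1$, so that $e(\psi)=e'(\pi-\psi)$. At the last index $k$ of stage $j$, we have $u_k=e'(\psi'+\frac\pi2)$, and the search line is $\{x:e'(\psi')^T(x-z')=h_k'\}$. Take

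$$x_{k+1}=z'+\frac{h_k'}{\cos\epsilon_k}\,e'(\psi'-\epsilon_k)$$

and make iteration $k+1$ a crossing iteration, so that $g_{k+1}=e'(\psi')$. The stepsize is positive, since $u_k^Ts_k=4\sin\psi'+O(1/A_j)$. Relation (5.6) holds in stage $j+1$, with $\psi_{k+1}=\psi'+\epsilon_{k+1}$ and $\Delta_{k+1}=\epsilon_k$. By (5.5) and (5.9),

$$(1+\lambda/2)A_j\le A_{j+1}=O(A_j).$$

So (5.7) holds for the new stage. Its implied constant does not depend on the one for stage $j$, because the error in $h_k'$ is at most one increment of that sequence. For large $T$, the construction therefore continues forever, with

$$(5.10)\qquad A_j\ge T(1+\lambda/2)^{j-1}.$$

*Step 4: the function.* Choose $\phi$ as in Lemma 2.2, equal to $\|x-z\|$ on the annulus $\frac12\le\|x-z\|\le\frac32$ for each of the two centers $z$. Put $f_k=\phi(x_k)=R_k$ for $k\ge2$. Put $x_1=x_2-10u_1$ and $f_1=f_2-g_1^Ts_1$.

Inside a stage, the convex function $\|x-z\|$ has gradient $g_k$ at $x_{k+1}$. Hence $f_{k+1}\le f_k+g_k^Ts_k$. On the step from stage $j$ to stage $j+1$,

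$$f_k-f_{k+1}=\frac1{10j(j+1)}+O(1/A_j),\qquad-g_k^Ts_k=O(1/A_j).$$

By (5.10), the same inequality holds there if $T$ is large. So (1.4) holds at every step, and (1.5) holds by construction.

The polar angles of the iterates of stage $j$ lie in $[\pi/5,7\pi/4]$ and increase by $\Delta_k\asymp1/A_j$ per step. By (5.9) and (5.10), for large $T$ these iterates are at distance at least $1/(20j(j+1))\ge1/A_j$ from those of every other stage. The point $x_1$ is at distance more than $3$ from all the others. We may therefore take $\varrho_1=1$, and $\varrho_k=c/A_j$ in stage $j$, with a fixed $c>0$.

Since $\|g_k-\nabla\phi(x_k)\|\le\Delta_k=O(1/A_j)$, the numbers $E_k$ are bounded. Lemma 2.2 gives a function with bounded level sets and a Lipschitz gradient. On it the method never restarts, and $\|g_k\|=1$ for all $k\ge2$.

## 6. CONCLUSIONS AND DISCUSSIONS

For fixed parameters and the strong Wolfe line search, Theorems 3.1 and 4.5 determine the descent and convergence regions of the three-parameter family, including their boundaries. The convergence region does not depend on $\mu$ or $\delta$. No example in Section 5 uses a restart. Hence the method of [7], which has no descent safeguard, is guaranteed to be both downhill and globally convergent exactly when $\lambda\xi<\infty$, (3.1) and (1.11) all hold.

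With Powell's value $\xi=0.2$ and any $\sigma\le5/12$, the parameters may be chosen freely at every iteration. The safeguard is then inactive by (1.8), and convergence follows from Theorem 4.4(a). At the other extreme, without Powell's test or truncation, any fixed positive weight $\lambda$ or $\omega$ destroys the guarantee of convergence.

These results have limits. The stepsizes in the examples satisfy (1.4)–(1.5), but we do not claim that a particular line search routine selects them, or that they are first local minimizers. For variable parameters and $\xi\ge1$, Theorems 4.3 and 4.4 of [7] give conditions of a different kind, which our theorems do not contain. We have not settled the endpoint $\ell=\ell_*$ of Corollary 4.6(ii), nor whether Example 5.5 can be made twice continuously differentiable. It would also be of interest to know how the region (1.11) changes for convex objectives.
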